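# Long memory and exact mixing sizes of ARCH(∞) processes with an application to nonparametric estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary ARCH(∞) processes whose coefficients decay like $j^{-\delta}$ and whose squares have moment index $\kappa>1/\delta$. We show that the 2-mixing size is exactly $\min(\delta,\kappa\delta-1)$. If $\kappa\delta<2$, then powers of the absolute values have non-summable autocovariances. Hence ARCH(∞) processes with a positive intercept can have long memory, even with Gaussian innovations and a finite variance. The result covers the FIGARCH process whenever it exists, and shows that it has long memory with autocovariances $k^{-d+o(1)}$.

For $\kappa<2$ we also obtain the exact strong mixing size, and show that strong mixing fails when $\delta<1/2+1/\kappa$. As an application, we show that this dependence can slow down the kernel density estimator but does not call for a larger bandwidth.

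## 1 Introduction

The slow decay of the sample autocorrelations of absolute returns is one of the best known features of financial time series (Ding et al., 1993). A natural model for it is the ARCH(∞) process of Robinson (1991),
$$
Z_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=a_0+\sum_{j\ge1}a_jZ_{t-j}^2, \tag{1.1}
$$
with $a_0>0$ and $a_j$ of order $j^{-\delta}$. The FIGARCH process of Baillie et al. (1996), which was designed to have long memory, has $\sum_{j\ge1}a_j=1$ and $\delta=1+d$ with $0<d<1$.

However, Giraitis et al. (2000), Giraitis and Surgailis (2002) and Zaffaroni (2004) showed that if the fourth moment is finite, then the squares have summable autocovariances. For this reason (1.1) is usually regarded as a short memory model, and Giraitis et al. (2018) obtain long memory by removing the intercept. Davidson (2004) measures the memory of FIGARCH through the decay of its coefficients. Douc et al. (2008) proved that some FIGARCH processes exist, and left their memory properties as an open problem.

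A closely related question arises in nonparametric estimation. Johannes and Subba Rao (2007), extending Bosq (1998), bound the risk of kernel estimators in terms of the 2-mixing size, which is the rate of decay of the dependence between two single observations. When this size is small, their bounds suggest a much larger bandwidth than for linear processes. Their motivating example is (1.1). They show that with suitably bounded innovations its 2-mixing size is at most $\delta$, and they ask whether their risk bounds are close to optimal for some nonlinear time series. Fryzlewicz and Subba Rao (2011) give polynomial upper bounds for the mixing coefficients of (1.1) when $Z_t$ has more than two moments. To our knowledge the 2-mixing size has not been determined, and no stationary solution of (1.1) with $a_0>0$ has been shown to have long memory.

In this paper we settle both points. Let $\kappa$ be the moment index of $Z_t^2$. In Section 3 we show that the 2-mixing size is $\min(\delta,\kappa\delta-1)$, and we obtain the exact size of the autocovariances of $|Z_t|^r$. These are not summable when $\kappa\delta<2$, a regime which the fourth moment condition excludes. In Section 4 we show that the strong mixing size is different, and that the process need not be strongly mixing at all. For FIGARCH the transition occurs at $d=1/2$. In Section 5 we apply the results to kernel density estimation.

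The proofs are collected in the appendix, and they borrow ideas from several sources. We read the Volterra series of (1.1) as the partition function of a disordered pinning model, and adapt the fractional moment and coarse graining arguments of Derrida et al. (2009) and Toninelli (2009). The link between the moment index and exponential growth of moments has an analogue for directed polymers in Junk and Lacoin (2024). Covariances are bounded with the coupling and projection method of Wu (2005).

## 2 Notation

**Definition 2.1.** For two $\sigma$-algebras let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. The 2-mixing, strong mixing and absolute regularity coefficients of a stationary process $\{Z_t\}$ are
$$
\alpha_2(k)=\alpha(\sigma(Z_0),\sigma(Z_k)),\qquad \alpha(k)=\alpha(\sigma(Z_t:t\le0),\sigma(Z_t:t\ge k)),
$$
$$
\beta(k)=E\,d_{TV}\big(\mathcal L((Z_t)_{t\ge k}\mid Z_t,\,t\le0),\ \mathcal L((Z_t)_{t\ge k})\big).
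$$

We have $\alpha_2(k)\le\alpha(k)\le\beta(k)$ and $\alpha(k)\le1/4$.

**Definition 2.2.** A sequence $c_k$ has exact size $\mathfrak v$, written $c_k=k^{-\mathfrak v+o(1)}$, if it is eventually positive and $\log c_k/\log k\to-\mathfrak v$.

We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on the model and on fixed exponents. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Finally, $x\wedge y=\min(x,y)$ and $\|V\|_p=(E|V|^p)^{1/p}$ for $p>0$.

## 3 The 2-mixing size and long memory

By the ARCH(∞) process we mean the solution of (1.1) given by the Volterra series
$$
\sigma_t^2=a_0+a_0\sum_{m\ge1}\ \sum_{j_1,\dots,j_m\ge1}a_{j_1}\cdots a_{j_m}\,\varepsilon^2_{t-j_1}\cdots\varepsilon^2_{t-j_1-\dots-j_m}. \tag{3.1}
$$
Iterating (1.1) shows that this series is finite whenever (1.1) has a stationary solution. The moment index is
$$
\kappa=\sup\{p\ge0:\ E|Z_0|^{2p}<\infty\}.
$$

**Assumption 3.1 (Coefficients, innovations and moments).**

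(i) $a_0>0$, $a_j\ge0$, and $a_j\asymp j^{-\delta}$ for large $j$, where $\delta>1$.

(ii) The $\varepsilon_t$ are iid with $E\varepsilon_t^2=1$. They have a continuously differentiable density $g$ such that $g(x)$ and $xg'(x)$ are bounded and $\int_{g>0}(g+xg')^2/g<\infty$.

(iii) The series (3.1) is finite and $1/\delta<\kappa\le\infty$.

Part (ii) holds for Gaussian and standardised Student innovations. The next result shows that part (iii) holds in the standard cases.

**Proposition 3.1.** *Suppose Assumption 3.1(i, ii) holds. Then Assumption 3.1(iii) holds in each of the following cases.*

*(a) $\sum_{j\ge1}a_j<1$. In this case $\kappa\ge1$.*

*(b) $E|\varepsilon_0|^{2p}\sum_{j\ge1}a_j^p<1$ for some $0<p\le1$, which is the condition of Douc et al. (2008).*

*(c) $\sum_{j\ge1}a_j=1$, $\delta<2$ and (3.1) is finite. In this case $\kappa=1$.*

We now state the main result.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Then*
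$$
\alpha_2(k)=k^{-\mathfrak v+o(1)},\qquad\text{where}\quad \mathfrak v=\min(\delta,\ \kappa\delta-1).
$$
*If $\kappa>1+1/\delta$, then $\alpha_2(k)\asymp k^{-\delta}$ for large $k$.*

**Remark 3.1.** The two exponents have different sources. An ordinary value of $Z_0$ changes $\sigma_k^2$ by about $k^{-\delta}$. A value of $Z_s^2$ of order $k^\delta$ keeps the volatility raised for about $k$ steps. The probability of such a value in the $k$ steps before time $0$ is about $k\cdot k^{-\kappa\delta}$, and it affects both $Z_0$ and $Z_k$. □

The same effect is visible in the autocovariances. For $r=0$ we read $|Z_t|^r$ as $\log|Z_t|$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds, $0\le r\le2$ and $r<\kappa$. Then*
$$
\operatorname{cov}(|Z_0|^r,|Z_k|^r)=k^{-\mathfrak v_r+o(1)},\qquad\text{where}\quad \mathfrak v_r=\min\{\delta,\ \kappa\delta-1,\ \delta(\kappa-r/2)\}.
$$

Since $\delta(\kappa-r/2)>\kappa\delta/2$, we obtain the following dichotomy.

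**Corollary 3.4.** *Suppose the assumptions of Theorem 3.3 hold. If $\kappa\delta>2$, then the autocovariances of $|Z_t|^r$ are summable. If $\kappa\delta<2$, then they have exact size $\kappa\delta-1<1$, and*
$$
\operatorname{var}\Big(\sum_{t=1}^T|Z_t|^r\Big)=T^{2H+o(1)},\qquad H=\frac{3-\kappa\delta}{2}>\frac12 .
$$

**Remark 3.2 (Example).** Since $\sigma_1^2\ge a_0+a_1\varepsilon_0^2\sigma_0^2$, we have $\kappa\le q$ whenever $a_1^qE|\varepsilon_0|^{2q}\ge1$. Take Gaussian innovations, $a_1=3/4$ and $a_j=cj^{-\delta}$ for $j\ge2$, where $\sum_{j\ge2}a_j<1/4$. The process has a finite variance. As $(3/4)^{3/2}E|\varepsilon_0|^3>1$, we have $\kappa\le3/2$. Therefore it has long memory for every $\delta<4/3$.

By taking $a_1$ close to one, we obtain such examples for every $\delta<2$ and every innovation law in Assumption 3.1. □

**Remark 3.3 (Linear processes).** The closest analogue we know of is due to Surgailis (2002). He shows that the empirical process of an infinite variance moving average can have a stable limit even though the coefficients are summable. There too the transition occurs when the product of the tail index and the decay exponent equals two. In (1.1) the innovations may be light tailed, since the recursion itself produces the large values. □

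## 4 Strong mixing

We now consider the dependence between the whole past and the whole future. We concentrate on $\kappa<2$, which contains the long memory regime.

**Theorem 4.1.** *Suppose Assumption 3.1 holds with $\kappa<2$.*

*(i) If $\delta>1/2+1/\kappa$, then $\alpha(k)$ and $\beta(k)$ both have exact size*
$$
\mathfrak u=(\kappa\wedge1)\Big(\delta-\frac12-\frac1\kappa\Big).
$$

*(ii) If $\delta<1/2+1/\kappa$, then $\alpha(k)=1/4$ for every $k\ge1$.*

**Remark 4.1.** The largest of the last $n$ squares is about $n^{1/\kappa}$, and it shifts the next $n$ conditional variances by about $n^{1/\kappa-\delta}$. A single observation hardly notices this shift. However, $n$ observations can measure it to within $n^{-1/2}$.

For $\delta<7/6$ the Gaussian example in Remark 3.2 is therefore 2-mixing with a positive size, but is not strongly mixing. □

Combining the theorems with Proposition 3.1(c) gives the following description of FIGARCH.

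**Corollary 4.2.** *Suppose Assumption 3.1(i, ii) holds with $\sum_{j\ge1}a_j=1$ and $\delta=1+d$, where $0<d<1$. Suppose (3.1) is finite. Then for $0\le r<1$,*
$$
\alpha_2(k)=k^{-d+o(1)}\qquad\text{and}\qquad \operatorname{cov}(|Z_0|^r,|Z_k|^r)=k^{-d+o(1)}.
$$
*If $d>1/2$, then $\alpha(k)$ and $\beta(k)$ have exact size $d-1/2$. If $d<1/2$, then the process is not strongly mixing.*

Thus FIGARCH has long memory. Its Hurst index is $1-d/2$, and not the value $d+1/2$ suggested by fractional differencing.

Both cases of the corollary occur. By Corollary 2 of Douc et al. (2008), the series (3.1) is finite if $\sum_{j\ge1}a_j\log a_j+E\varepsilon_0^2\log\varepsilon_0^2>0$. For any $d$ this holds for standardised Student innovations whose degrees of freedom are close enough to two.

## 5 Kernel density estimation

Let $f(x)=E[\sigma_0^{-1}g(x/\sigma_0)]$ be the density of $Z_t$, and let
$$
\hat f(z)=\frac1T\sum_{t=1}^TK_b(Z_t-z),\qquad K_b(x)=b^{-1}K(x/b),\quad 0<b\le1 .
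$$

**Assumption 5.1 (Density and kernel).** The kernel $K$ is bounded, supported in $[-1,1]$ and of integer order $\rho$. The density $f$ has a bounded derivative of order $\rho$, which is the case if $g$ has one.

**Theorem 5.1.** *Suppose Assumptions 3.1 and 5.1 hold. Let $z\in\mathbb R$ and $\eta>0$. Then, uniformly in $b$,*
$$
|\operatorname{cov}(K_b(Z_0-z),K_b(Z_k-z))|\lesssim k^{-\mathfrak v+\eta}\qquad(k\ge1)
$$
*and*
$$
E|\hat f(z)-f(z)|^2\lesssim b^{2\rho}+(Tb)^{-1}+T^{-\mathfrak v+\eta}.
$$
*If $\mathfrak v<1$ and $f(z)>0$, then $\inf_bE|\hat f(z)-f(z)|^2\gtrsim T^{-\mathfrak v-\eta}$ for large $T$.*

**Remark 5.1.** Take the usual bandwidth $b\asymp T^{-1/(2\rho+1)}$. If $\mathfrak v>2\rho/(2\rho+1)$, then we obtain the rate for independent data. Otherwise the mean squared error is $T^{-\mathfrak v+o(1)}$, and no other deterministic bandwidth improves the exponent.

For $\mathfrak v<1$ the general 2-mixing bound of Johannes and Subba Rao (2007) is $b^{2\rho}+b^{-2}T^{-\mathfrak v}$, which gives at best $T^{-\mathfrak v\rho/(\rho+1)}$. Hence that bound is not attained by ARCH(∞) processes. In this respect they behave like the linear processes of Hall and Hart (1990). □

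## 6 Discussion

We have shown that the dependence of an ARCH(∞) process is determined jointly by the decay of its coefficients and by its moment index. Long memory begins at $\kappa\delta=2$, and strong mixing is lost at $\delta=1/2+1/\kappa$. Neither transition can be seen under a fourth moment condition.

Most of our results identify exponents, and they do not decide the two boundary cases. We have also not treated processes with $\kappa\delta\le1$, although Proposition 3.1 excludes these in the finite variance and FIGARCH cases. It would be of interest to find the limiting distribution of $\hat f(z)$ under long memory. The analogy with Surgailis (2002) suggests a stable law of index $\kappa\delta$ when the dependence dominates.

## A Appendix: Proofs

We write $\xi_t=\varepsilon_t^2$, $X_t=Z_t^2$ and $h_t=\sigma_t^2\ge a_0$, and we let $\varepsilon$ and $\xi=\varepsilon^2$ denote generic copies. Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)=\sigma(Z_s:s\le t)$. Assumption 3.1 is in force, except that the proof of Proposition 3.1 does not use part (iii).

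Assumption 3.1(ii) has two consequences. First, $E(\log\xi)^2<\infty$. Second, the densities $g_h(x)=h^{-1/2}g(h^{-1/2}x)$ have constant finite Fisher information in the parameter $\log h$. By the Cauchy–Schwarz inequality,
$$
\int(\sqrt{g_h}-\sqrt{g_{h'}})^2\lesssim(\log h-\log h')^2\lesssim(h-h')^2,\qquad h,h'\ge a_0. \tag{A.1}
$$

### A.1 Proofs: The response to a shock

For $s<t$ define the sum over paths
$$
G_{s,t}=\sum_{m\ge1}\ \sum_{s=t_0<\dots<t_m=t}\ \prod_{i=1}^m a_{t_i-t_{i-1}}\prod_{i=1}^{m-1}\xi_{t_i}.
$$
Let $Y_{s,t}=G_{s,t}\xi_t$, $Y_{s,s}=1$, $Y_n=Y_{0,n}$ and $S=\sum_{n\ge0}Y_n$. Then (3.1) reads $h_t=a_0(1+\sum_{s<t}\xi_sG_{s,t})$. We use four facts.

**(P1)** By time reversal, $h_0$ has the law of $a_0S$. Since $S\ge a_j\xi_j$, it follows that $\kappa=\sup\{p:ES^p<\infty\}$.

**(P2)** For $s<t$, $h_t$ is an affine function of $\xi_s$ with slope $h_sG_{s,t}\ge h_sa_{t-s}$. The variable $G_{s,t}$ is independent of $\mathcal F_s$.

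**(P3)** For $s<t<u$ we have $Y_{s,u}\ge Y_{s,t}Y_{t,u}$, where the factors are independent. Also $X_t\ge a_0\xi_sY_{s,t}$.

**(P4)** Splitting each path at its first point beyond $m$ gives, for $0\le m<n$,
$$
Y_n=\sum_{j=m+1}^n w^{(m)}_j\,\xi_j\,Y_{j,n},\qquad w_j^{(m)}=\sum_{l=0}^mY_l\,a_{j-l}.
$$
The three factors in each term are independent.

**Lemma A.1.** *For $0<p<\kappa$ we have $\|Y_n\|_p+\|G_{0,n}\|_p\lesssim n^{-\delta}$.*

*Proof.* It suffices to treat $Y_n$, and by Jensen's inequality we may take $p>1/\delta$. Let $[V]=\|V\|_p^{p\wedge1}$. This is subadditive, and it is multiplicative over independent factors. Let $\nu=\delta(p\wedge1)>1$. For $j>m$,
$$
w_j^{(m)}\lesssim (j-m/2)^{-\delta}S+(j-m)^{-\delta}\sum_{l>m/2}Y_l .
$$
Hence, by dominated convergence, the numbers $u_j=[\xi]\,[w_j^{(m)}]$ satisfy
$$
\sum_{j>m}u_j\lesssim m^{1-\nu}[S]+\Big[\sum_{l>m/2}Y_l\Big]\to0,\qquad m\to\infty .
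$$
Fix $m$ such that $\sum_{j>m}u_j\le2^{-\nu-1}$. For this $m$ we have $u_j\lesssim j^{-\nu}$.

By (P4), $y_n=[Y_n]$ satisfies $y_n\le\sum_{j=m+1}^nu_jy_{n-j}$ for $n>m$. Summing over $n\le N$ and letting $N\to\infty$ shows that $\sum_ny_n<\infty$. Separating the terms with $j\le n/2$ from those with $j>n/2$ now gives
$$
n^\nu y_n\le\tfrac12\max_{i<n}i^\nu y_i+C .
$$
Thus $n^\nu y_n$ is bounded. □

The next lemma shows that large values can be built up in logarithmic time.

**Lemma A.2.** *Let $q>\kappa$. There are $c,C>0$ such that for $y\ge2$ and $N\ge C\log y$,*
$$
P(X_0\ge y)\ge cy^{-q},\qquad P\Big(\max_{1\le t\le N}X_t<y\Big)\le\exp\Big(-\frac{cNy^{-q}}{\log y}\Big).
$$

*Proof.* We first show that $EY_m^q>1$ for some $m$. Suppose not. For $p<\kappa<r<q$, Hölder's inequality and Lemma A.1 give $\|Y_n\|_r\lesssim n^{-\delta\vartheta}$, where $1/r=\vartheta/p+(1-\vartheta)/q$. If $p$ and $r$ are close to $\kappa$, then $\vartheta$ is close to one and $\delta\vartheta(r\wedge1)>1$. Then $ES^r<\infty$, which contradicts (P1).

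Choose $B>1$ with $E(Y_m\wedge B)^q>1$, and let $\Pi_\ell=\prod_{i=1}^\ell(Y_{(i-1)m,im}\wedge B)$. Then $\Pi_\ell\le Y_{\ell m}\wedge B^\ell$, and $E\Pi_\ell^q$ grows exponentially in $\ell$. If $P(\Pi_\ell>x)\le x^{-q}$ held for all $x>1$, we would have $E\Pi_\ell^q\le1+q\ell\log B$. Hence there are $n_0$ and $x_0>1$ with $P(Y_{n_0}>x_0)>x_0^{-q}$. By (P3),
$$
P(Y_{\ell n_0}>x_0^\ell)\ge x_0^{-q\ell},\qquad \ell\ge1 .
$$

Take the least $\ell\ge1$ with $a_0x_0^\ell\ge y$. The event $\{\xi_s\ge1,\ Y_{s,s+\ell n_0}>x_0^\ell\}$ has probability $\gtrsim y^{-q}$ and implies $X_{s+\ell n_0}\ge y$. It involves $O(\log y)$ consecutive innovations. Using disjoint blocks gives the second bound. □

In particular, if $q>\kappa$, $x>1/\kappa$ and $C>0$ are fixed, then for large $n$
$$
P\Big(\max_{1\le t\le n}X_t\ge Cn^x\Big)\gtrsim \frac{n^{1-qx}}{\log n}. \tag{A.2}
$$

**Proof of Proposition 3.1.** In case (a), $Eh_0<\infty$. In case (b) we must have $p\delta>1$, and subadditivity of $x^p$ in (3.1) gives $Eh_0^p<\infty$.

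In case (c), $Eh_0=\infty$, so it suffices to prove that $ES^p<\infty$ for $1/\delta<p<1$. The sequence $\psi_n=EY_n$ is the renewal sequence of the distribution $(a_j)_{j\ge1}$. Hence $\sum_{n\le L}\psi_n\sum_{j>L-n}a_j=1$, which gives $\sum_{n\le L}\psi_n\lesssim L^{\delta-1}$. Define
$$
Q(m,L)=\sum_{m<j\le n\le m+L}\xi_jY_{j,n}.
$$
This variable is independent of $\mathcal F_m$, its law does not depend on $m$, and $EQ(m,L)\lesssim L^\delta$. Moreover $L^{-\delta}Q(L,L)\lesssim\sum_{n>L}Y_n$, which tends to zero because $S<\infty$. By uniform integrability,
$$
e_L:=E\,(L^{-\delta}Q(0,L))^p\to0 .
$$

Let $M_i$ be the sum of $Y_n$ over the block $I_i=[iL,(i+1)L)$. For $i\ge1$ and $m\in I_i$, (P4) gives
$$
M_{i+1}\le\sum_{m<j\le n\le m+2L}\ \sum_{l\le m}Y_l\,a_{j-l}\,\xi_jY_{j,n}=A_m+B_m .
$$
Here $A_m$ contains the terms with $j-l\le\eta L$, where $0<\eta<1$, and $B_m$ contains the others.

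We have $E[A_m\mid\mathcal F_m]\lesssim L^{\delta-1}\sum Y_la_{j-l}$, where the sum is over $l\le m<j\le l+\eta L$. A pair $(l,j)$ occurs for at most $j-l$ values of $m$, and $\sum_{j\le\eta L}ja_j\lesssim(\eta L)^{2-\delta}$. Therefore
$$
\frac1L\sum_{m\in I_i}E[A_m\mid\mathcal F_m]\lesssim\eta^{2-\delta}(M_{i-1}+M_i).
$$
By concavity of $x^p$, it follows that
$$
\frac1L\sum_{m\in I_i}EA_m^p\lesssim\eta^{(2-\delta)p}(EM_{i-1}^p+EM_i^p).
$$

In $B_m$, if $l\in I_{i'}$ then $j-l\ge\eta L(i+1-i')/3$. The coefficient of $\xi_jY_{j,n}$ is $\mathcal F_m$-measurable, and its maximum over $j$ is $\lesssim(\eta L)^{-\delta}\sum_{i'\le i}(i+1-i')^{-\delta}M_{i'}$. This maximum is independent of $Q(m,2L)$, so
$$
EB_m^p\lesssim\eta^{-\delta p}e_{2L}\sum_{i'\le i}(i+1-i')^{-\delta p}EM_{i'}^p .
$$

Choose $\eta$ small and then $L$ large. Averaging over $m$ gives $EM_{i+1}^p\le\sum_{i'\le i}u_{i+1-i'}EM_{i'}^p$ with $\sum_ju_j\le1/2$. Hence $ES^p\le\sum_iEM_i^p<\infty$. □

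### A.2 Proofs: The 2-mixing size and long memory

Let $\mathcal P_iV=E[V\mid\mathcal F_i]-E[V\mid\mathcal F_{i-1}]$.

**Lemma A.3.** *Let $0\le s\le1$ and $s<\kappa$. Suppose $|\chi(h)-\chi(h')|\le|h-h'|^s$ for distinct $h,h'\ge a_0$. Then, uniformly in $\chi$,*
$$
|\mathcal P_i\chi(h_t)|\lesssim(h_i+X_i)^s(t-i)^{-\delta s},\qquad i<t. \tag{A.3}
$$
*If $s=p/2$ with $1/\delta<p<\kappa$, then*
$$
\operatorname{var}E[\chi(h_t)\mid\mathcal F_{t-n}]\lesssim n^{1-\delta p},\qquad n\ge1. \tag{A.4}
$$

*Proof.* Obtain $h_t'$ from $h_t$ by replacing $\xi_i$ with an independent copy $\xi_i'$. Then $\mathcal P_i\chi(h_t)=E[\chi(h_t)-\chi(h_t')\mid\mathcal F_i]$. By (P2), $|h_t-h_t'|=h_i|\xi_i-\xi_i'|G_{i,t}$, so Lemma A.1 gives (A.3). Squaring, taking expectations and summing over $i\le t-n$ gives (A.4). □

**Lemma A.4.** *Let $0\le2\theta\le p\le2$ and $1/\delta<p<\kappa$. Put $s_2=1\wedge(p-\theta)$ and $s_1=p-s_2$. For $l=1,2$ let $\varphi_l(Z_0)$ be square integrable and let $\bar\varphi_l(h)=E\varphi_l(\sqrt h\,\varepsilon)$. Suppose that for distinct $h,h'\ge a_0$*
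$$
|\bar\varphi_l(h)-\bar\varphi_l(h')|\le L\big(|h-h'|\wedge|h-h'|^\theta\big),\qquad E\big[|\varphi_l(\sqrt h\,\varepsilon)|(1+\xi)^{p-\theta}\big]\le Lh^\theta .
$$
*Then for $k\ge1$,*
$$
|\operatorname{cov}(\varphi_1(Z_0),\varphi_2(Z_k))|\lesssim L^2\sum_{j\ge0}(1+j)^{-\delta s_1}(k+j)^{-\delta s_2}\lesssim L^2k^{-\min\{\delta,\,p\delta-1,\,\delta(p-\theta)\}}\log(2k).
$$

*Proof.* The covariance equals $\sum_{j\ge0}E[\mathcal P_{-j}\varphi_1(Z_0)\,\mathcal P_{-j}\varphi_2(Z_k)]$. For $i<t$ we have $\mathcal P_i\varphi_l(Z_t)=\mathcal P_i\bar\varphi_l(h_t)$. Both $s_1$ and $s_2$ lie in $[\theta,1]$, so (A.3) applies to $\bar\varphi_l/L$ with $s=s_l$. Since $E(h_0+X_0)^p<\infty$, this bounds the terms with $j\ge1$.

The term with $j=0$ is at most a constant times
$$
Lk^{-\delta s_2}E\big[(|\varphi_1(Z_0)|+|\bar\varphi_1(h_0)|)\,h_0^{s_2}(1+\xi_0)^{s_2}\big]\lesssim L^2k^{-\delta s_2}Eh_0^{\theta+s_2},
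$$
and $\theta+s_2\le p$. This proves the first inequality. The second follows by splitting the sum at $j=k$. □

We now derive the matching lower bounds.

**Lemma A.5.** *Let $\phi(x)$ be $x/(1+x)$, or $\log x$, or $x^\theta$ with $0<\theta\le1$ and $2\theta<\kappa$. Let $c_k=\operatorname{cov}(\phi(X_0),\phi(X_k))$ and $\eta>0$. For large $k$:*

*(a) $c_k\gtrsim k^{-\delta}$;*

*(b) if $\kappa<2$, then $c_k\gtrsim k^{1-\kappa\delta-\eta}$;*

*(c) if $\kappa<2$ and $\phi(x)=x^\theta$, then $c_k\gtrsim k^{-\delta(\kappa-\theta)-\eta}$.*

*Proof.* Square integrable nondecreasing functions $U,V$ of independent variables have a nonnegative covariance (Esary et al., 1967). This extends to countably many variables by martingale convergence. Thus, if $\mathcal G$ is generated by some of the $\xi_t$, both terms in
$$
\operatorname{cov}(U,V)=E\operatorname{cov}(U,V\mid\mathcal G)+\operatorname{cov}(E[U\mid\mathcal G],E[V\mid\mathcal G]) \tag{A.5}
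$$
are nonnegative. So is the integrand in Hoeffding's identity
$$
\operatorname{cov}(U,V)=\iint\big\{P(U>x,V>y)-P(U>x)P(V>y)\big\}\,dx\,dy. \tag{A.6}
$$
Each $X_t$ is nondecreasing in all the $\xi_s$. The function $\chi(h)=E\phi(h\xi)$ is concave with a positive derivative, and $c_k=\operatorname{cov}(\phi(X_0),\chi(h_k))$.

(a) Keep the first term of (A.5), with $\mathcal G=\sigma(\xi_t:t\ne0)$. If primes denote resampling of $\xi_0$, then
$$
c_k\ge\tfrac12E\big[(\phi(h_0\xi_0)-\phi(h_0\xi_0'))(\chi(h_k)-\chi(h_k'))\big],
$$
and the product is nonnegative. For large $M$, the event
$$
\{\xi_0'+1/M\le\xi_0\le M,\ h_0\le M,\ h_k\le M\}
$$
has probability bounded away from zero, uniformly in $k$. On this event the two factors are at least $\phi'(M^2)a_0/M$ and $\chi'(M)a_0a_k/M$ respectively.

(b) Take $p<\kappa<q$, both close to $\kappa$. Then $\chi$ is Hölder of order $p/2$ on $[a_0,\infty)$. Let $\bar\mu=E\phi(X_0)$. Since $\sup\chi=\sup\phi>\bar\mu$, there are $\gamma>0$ and $M$ with $\chi(M)\ge\bar\mu+3\gamma$.

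Put $U=E[\chi(h_0)\mid\mathcal F_{-k}]$ and $V=E[\chi(h_k)\mid\mathcal F_{-k}]$. By (A.5), $c_k\ge\operatorname{cov}(U,V)$. If $C$ is large and $\max_{-2k<s\le-k}X_s\ge Ck^\delta$, then $h_0,h_k\ge M$, and hence $U,V\ge\bar\mu+3\gamma$. On the other hand, by (A.4) and Chebyshev's inequality, each of $U$ and $V$ exceeds $\bar\mu+\gamma$ with probability $O(k^{1-\delta p})$. Integrating (A.6) over $[\bar\mu+\gamma,\bar\mu+2\gamma]^2$ and using (A.2), we obtain
$$
c_k\ge c\,k^{1-q\delta}/\log k-C'k^{2(1-\delta p)}.
$$
Since $\kappa\delta>1$, the first term dominates when $p$ and $q$ are close enough to $\kappa$.

(c) Now take $U=X_0^\theta$, $V=E[\chi(h_k)\mid\mathcal F_0]$ and $y=Ck^\delta$. On $\{X_0\ge y\}$ we have $V\ge\bar\mu+3\gamma$. Integrate (A.6) over $[y^\theta/2,y^\theta)\times[\bar\mu+\gamma,\bar\mu+2\gamma]$. Lemma A.2, Markov's inequality and (A.4) give
$$
c_k\ge y^\theta\big(cy^{-q}-C'y^{-p}k^{1-\delta p}\big).
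$$
Again the first term dominates. □

**Proof of Theorem 3.2.** By (A.1), indicator functions satisfy the conditions of Lemma A.4 with $\theta=0$ and a common $L$. Letting $p\uparrow\kappa\wedge2$ gives $\alpha_2(k)\le k^{-\mathfrak v+o(1)}$.

If $\kappa>1+1/\delta$, take $p>1+1/\delta$. Then $s_2=1$ and $\delta s_1>1$, so the sum in Lemma A.4 is $O(k^{-\delta})$.

For $\phi(x)=x/(1+x)$, (A.6) gives $c_k\le\alpha_2(k)$. The lower bounds follow from Lemma A.5(a, b), since $\mathfrak v=\delta$ when $\kappa\ge2$. □

**Proof of Theorem 3.3.** For $r>0$, the function $|x|^r$ satisfies the conditions of Lemma A.4 with $\theta=r/2$. The function $\log|x|$ satisfies them for every small $\theta>0$. Take $p=2$ if $\kappa>2$, and let $p\uparrow\kappa$ otherwise. This gives the upper bound. The lower bound is Lemma A.5, since $\mathfrak v_r=\delta$ when $\kappa\ge2$. □

### A.3 Proofs: Strong mixing

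In this section $\kappa<2$. We take $p\in(1/\delta,\kappa)$, with $p>1$ if $\kappa>1$, and we put
$$
\bar p=p\wedge1,\qquad \lambda_p=\tfrac12+\tfrac1p-\delta,\qquad \lambda=\tfrac12+\tfrac1\kappa-\delta .
$$
Let $\mu=EX_0$ if $\kappa>1$, and let $\mu=0$ otherwise. The past enters the future volatility through
$$
R_t=\sum_{s\le0}a_{t-s}(X_s-\mu),\qquad t\ge1 .
$$
We write $|R|_J=(\sum_{t\in J}R_t^2)^{1/2}$ and $J_n=[n,2n)$.

**Lemma A.6.** *For every finite $J\subset[n,\infty)$ we have $E|R|_J^p\lesssim(\#J)^{p/2}n^{1-\delta p}$. In particular $E|R|_{J_n}^p\lesssim n^{p\lambda_p}$.*

*Proof.* If $\kappa\le1$, use $|R|_J\lesssim(\#J)^{1/2}\sum_{s\le0}(n-s)^{-\delta}X_s$ and subadditivity of $x^p$.

If $\kappa>1$, then $\sum_{j\ge1}a_j<1$. Hence $X_s-\mu=\sum_{j\ge0}\psi_j\zeta_{s-j}$, where $\psi_j=EY_j$ and the $\zeta_i=X_i-h_i$ are martingale differences. Thus $R_t=\sum_{i\le0}c_{t,i}\zeta_i$, where $0\le c_{t,i}\le\psi_{t-i}\lesssim(t-i)^{-\delta}$ by Lemma A.1.

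For martingale differences $d_i$ and $1\le p\le2$, von Bahr and Esseen (1965) show that $E|\sum d_i|^p\le2\sum E|d_i|^p$. This also holds for Euclidean vectors, because $|x|^p$ is a constant multiple of $E|\langle x,N\rangle|^p$ for a standard Gaussian vector $N$. Apply it to $d_i=(c_{t,i})_{t\in J}\,\zeta_i$. □

**Proof of the upper bound in Theorem 4.1(i).** Take $p$ with $\lambda_p<0$. Let $\tilde Z_t$, $t\ge1$, solve (1.1) with the same innovations, but with all squares up to time $0$ replaced by $\mu$. This process is independent of $\mathcal F_0$, and
$$
D_t:=X_t-\tilde Z_t^2=\sum_{j=1}^tR_j\xi_jY_{j,t}.
$$
By the triangle inequality and convexity,
$$
\beta(k)\le2E\,d_{TV}\big(\mathcal L((Z_t)_{t\ge k}\mid\mathcal F_{k-1}),\ \mathcal L((\tilde Z_t)_{t\ge k}\mid\mathcal F_{k-1})\big).
$$
Along any common path from time $k$, the values of $\sigma_t^2$ under these two laws differ by
$$
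\Delta_t=R_t+\sum_{1\le s<k}a_{t-s}D_s ,
$$
which does not depend on the path. By (A.1), the Hellinger affinity at step $t$ is at least $1-C\Delta_t^2$. Integrating out the coordinates from the last to the first, each finite dimensional affinity is at least $1-C\sum_{t\ge k}\Delta_t^2$. Therefore
$$
\beta(k)\lesssim E\Big[1\wedge\Big(\sum_{t\ge k}\Delta_t^2\Big)^{1/2}\Big]\lesssim E|R|_{[k,\infty)}^{\bar p}+\sum_{1\le s<k}(k-s)^{-\bar p(\delta-1/2)}E|D_s|^{\bar p}.
$$

The first term is $O(k^{\bar p\lambda_p})$, by Lemma A.6 applied to the windows $J_{2^ik}$. For the second term we use, for $x,y\ge0$,
$$
\sum_{0<j<k}j^{-x}(k-j)^{-y}\lesssim(k^{-x}+k^{-y}+k^{1-x-y})\log k. \tag{A.7}
$$
Since $\delta\bar p>1$, Lemmas A.1 and A.6 together with (A.7) give
$$
E|D_s|^{\bar p}\lesssim\sum_{j=1}^sj^{-\bar p(\delta-1/p)}(s+1-j)^{-\delta\bar p}\lesssim s^{-\bar p(\delta-1/p)}.
$$
Now apply (A.7) with $x=\bar p(\delta-1/p)$ and $y=\bar p(\delta-1/2)$. Each of $x$, $y$ and $x+y-1$ exceeds $-\bar p\lambda_p$. Hence $\beta(k)\lesssim k^{\bar p\lambda_p}$, and we let $p\uparrow\kappa$. □

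For the lower bounds we construct a statistic of the future which reads the past. The variable $\hat h_t=h_t-R_t\ge a_0$ is a function of $Z_1,\dots,Z_{t-1}$. With $c_*=E(1/h_0)$, define
$$
U_n=\frac1{\sqrt n}\sum_{t\in J_n}\Big(\log\frac{X_t}{\hat h_t}-E\log\xi\Big),\qquad N_n=\frac1{\sqrt n}\sum_{t\in J_n}(\log\xi_t-E\log\xi),
$$
$$
W_n=\frac{c_*}{\sqrt n}\sum_{t\in J_n}R_t=\sum_{s\le0}\omega_{n,s}(X_s-\mu),\qquad \omega_{n,s}\asymp\sqrt n\,(n-s)^{-\delta}.
$$
The statistic $U_n$ is a function of $(Z_t)_{t\ge1}$. The variables $N_n$ have bounded variance and are independent of $\mathcal F_0$. The variable $W_n$ is $\mathcal F_0$-measurable and satisfies $|W_n|\le c_*|R|_{J_n}$. Let $\mathcal E_n=U_n-N_n-W_n$.

**Lemma A.7.** *For every sufficiently small $\gamma>0$ there are events $\Omega_n\in\mathcal F_0$ such that $P(\Omega_n^c)\lesssim n^{1-\kappa\delta+5\gamma}$ and*
$$
E[\,|\mathcal E_n|\mid\mathcal F_0]\lesssim n^{-\gamma}|R|_{J_n}\quad\text{on }\Omega_n .
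$$

*Proof.* Let $V_t=1/h_t-c_*$. Since $|\log(h_t/\hat h_t)-R_t/h_t|\le R_t^2/(2a_0^2)$, we have
$$
|\mathcal E_n|\lesssim n^{-1/2}\Big|\sum_{t\in J_n}R_tV_t\Big|+n^{-1/2}|R|_{J_n}^2 .
$$
Put $\Gamma_{t,u}=E[V_tV_u\mid\mathcal F_0]$ and $\Theta_n=n^{-2}\sum_{t,u\in J_n}\Gamma_{t,u}^2$. The Cauchy–Schwarz inequality gives
$$
E[\,|\mathcal E_n|\mid\mathcal F_0]\lesssim|R|_{J_n}\big(\Theta_n^{1/4}+n^{-1/2}|R|_{J_n}\big).
$$
Let $\Omega_n$ be the event that both terms in the bracket are at most $n^{-\gamma}$.

By (A.4), $(E\Gamma_{t,u})^2=\operatorname{cov}(V_t,V_u)^2\lesssim(1+|t-u|)^{1-\delta p}$. Hence $n^{-2}\sum_{t,u}(E\Gamma_{t,u})^2=o(n^{-4\gamma})$ for small $\gamma$. The product $V_tV_u$ is a bounded Lipschitz function of $(h_t,h_u)$, so the proof of Lemma A.3 gives $\operatorname{var}\Gamma_{t,u}\lesssim n^{1-\delta p}$. Markov's inequality and Lemma A.6 now give $P(\Omega_n^c)\lesssim n^{1-\delta p+4\gamma}$. Take $p$ close to $\kappa$. □

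**Lemma A.8.** *Let $W_n'$ be a function of the $\xi_t$ which, for each $s\in(-2n,-n]$, is affine in $\xi_s$ with slope $\gtrsim n^{1/2-\delta}h_s$. Then for every $\eta>0$,*
$$
\sup_xP(|W_n'-x|\le n^{\lambda-\eta})\to0 .
$$

*Proof.* We may take $\eta$ small. Let $\tau$ be the first $s\in(-2n,-n]$ with $h_s\ge n^{1/\kappa-\eta/2}$. Since $h_{s+j}\ge a_jX_s$, Lemma A.2 shows that $\tau$ exists with probability tending to one.

The event $\{\tau=s\}$ belongs to $\mathcal F_{s-1}$. On this event, given all $\xi_t$ with $t\neq s$, the condition $|W_n'-x|\le n^{\lambda-\eta}$ confines $\xi_s$ to an interval of length $O(n^{-\eta/2})$. The distribution function of $\xi$ is uniformly continuous, so summing over $s$ proves the lemma. □

**Proof of Theorem 4.1(ii).** Here $\lambda>0$. Fix $k$ and let $W_n'=\sum_{s\le1-k}\omega_{n,s}(X_s-\mu)$. Then $W_n-W_n'\to0$ almost surely. For small $\gamma<\lambda$, Lemmas A.6 and A.7 give
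$$
U_n-W_n'=O_P(n^{\lambda-\gamma/2}).
$$
By (P2), Lemma A.8 applies to $W_n'$, and we use it with $\eta=\gamma/4$. Let $x_n$ be a median of $W_n'$, and put $A_n=\{W_n'>x_n\}$ and $B_n=\{U_n>x_n\}$. Then $P(A_n)\to1/2$ and $P(A_n\triangle B_n)\to0$. Since $A_n\in\sigma(Z_t:t\le1-k)$ and $B_n\in\sigma(Z_t:t\ge1)$, it follows that $\alpha(k)=1/4$. □

**Proof of the lower bound in Theorem 4.1(i).** Here $\lambda<0$ and $\mathfrak u=-(\kappa\wedge1)\lambda$. By Lemmas A.6 and A.7,
$$
E(1\wedge|\mathcal E_n|)\lesssim n^{1-\kappa\delta+5\gamma}+n^{\bar p(\lambda_p-\gamma)}.
$$
Note that $\kappa\delta-1\ge\mathfrak u+\kappa/2$. Taking $\gamma$ small and then $p$ close to $\kappa$, the right side is $O(n^{-\mathfrak u-\gamma'})$ for some $\gamma'>0$.

Let $\Phi_n(w)=E\arctan(N_n+w)$. These functions are increasing, and their first two derivatives are uniformly bounded. As $N_n$ is tight, $\Phi_n'\ge c>0$ on $[0,1]$. The covariance inequality for bounded variables gives
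$$
\alpha(n+1)\gtrsim E\big|E[\arctan U_n\mid\mathcal F_{-n}]-E\arctan U_n\big|\ge \Xi_n-Cn^{-\mathfrak u-\gamma'},
$$
where $\Xi_n=E\big|E[\Phi_n(W_n)\mid\mathcal F_{-n}]-E\Phi_n(W_n)\big|$. It remains to show that $\Xi_n\ge n^{-\mathfrak u-o(1)}$.

Suppose $\kappa\le1$. Then $W_n\ge0$ and $W_n\to0$ in probability, so $E\Phi_n(W_n)=\Phi_n(0)+o(1)$. For large $C$ we have $W_n\ge1$ on the event $\{\max_{-2n<s\le-n}X_s\ge Cn^{\delta-1/2}\}$, which belongs to $\mathcal F_{-n}$. By (A.2), $\Xi_n\gtrsim n^{1-q(\delta-1/2)}/\log n$ for every $q>\kappa$, as required.

Suppose $\kappa>1$. Then $EW_n=0$ and $|\Phi_n(w)-\Phi_n(0)-\Phi_n'(0)w|\lesssim|w|^p$. With $W_n'=E[W_n\mid\mathcal F_{-n}]$, this gives
$$
\Xi_n\ge cE|W_n'|-Cn^{p\lambda_p}.
$$
By (P2) and Lemma A.8, $E|W_n'|\ge n^{\lambda-o(1)}$. Since $p\lambda_p\to\kappa\lambda<\lambda$ as $p\uparrow\kappa$, the first term dominates. □

### A.4 Proofs: Kernel density estimation

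**Proof of Theorem 5.1.** For $\varphi=K_b(\cdot-z)$ we have $\bar\varphi(h)=\int K_b(x-z)g_h(x)\,dx$. By Assumption 3.1(ii), $g_h(x)$ is bounded and Lipschitz in $h\ge a_0$, uniformly in $x$. Moreover $\varphi(\sqrt h\,\varepsilon)\neq0$ implies $\xi\le(|z|+1)^2/a_0$. Hence Lemma A.4 applies with $\theta=0$ and with $L$ independent of $b$. Letting $p\uparrow\kappa\wedge2$ gives the covariance bound.

The bias of $\hat f(z)$ is $O(b^\rho)$, and the diagonal terms of its variance contribute $O((Tb)^{-1})$. Summing the covariances gives the upper bound for the mean squared error.

For the lower bound, note that $\mathfrak v<1$ implies $\mathfrak v=\kappa\delta-1$. Choose $M$ such that $M^{-1/2}\sup g\int|K|\le f(z)/2$. For large $C$, on the event $\{\max_{-2T<s\le-T}X_s\ge CT^\delta\}$ we have $h_t\ge M$ for all $1\le t\le T$. On this event $|E[\hat f(z)\mid\mathcal F_0]|\le f(z)/2$, whatever the bandwidth. By Jensen's inequality and (A.2),
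$$
E|\hat f(z)-f(z)|^2\gtrsim T^{1-q\delta}/\log T
$$
for every $q>\kappa$. □
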